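# A Lifted Gradient-Projection Algorithm That Converges in Norm without a Viscosity Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space $H$, the gradient-projection algorithm (GPA) may converge only weakly. Norm convergence is usually restored by an anchor point or a vanishing viscosity term. We show that a change of variables is enough. A construction that does not depend on the objective lifts every consistent convex minimization problem to an equivalent problem, posed on countably many copies of $H$, for which all feasible Fejér monotone sequences converge in norm. If the objective has a Lipschitz gradient on $H$, the unmodified GPA and FISTA converge in norm on the lifted problem. An explicit version needs one gradient and one projection onto the constraint set per step, together with auxiliary vectors whose number tends to infinity arbitrarily slowly. With a constant step it converges linearly under a linear error bound, and its accelerated form has objective error $o(1/n^2)$. We also treat nonexpansive mappings with a common fixed point and consistent stochastic monotone variational inequalities. Without a viscosity term, the limit depends on the starting point.

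## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We study the problem

$$\operatorname{minimize}_{x\in C}\ f(x),\tag{1.1}$$

where $f:H\to\mathbb R$ is convex and Fréchet differentiable and, for some $L>0$,

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad x,y\in H.\tag{1.2}$$

The solution set $S$ is always assumed to be nonempty.

The gradient-projection algorithm of Levitin and Polyak [1] is

$$x_{n+1}=\operatorname{Proj}_C(x_n-\lambda_n\nabla f(x_n)),\qquad n\ge0.\tag{1.3}$$

It converges weakly to a point of $S$ whenever

$$0<\inf_n\lambda_n\le\sup_n\lambda_n<\frac2L.\tag{1.4}$$

Using an example of Hundal [2] (see also [3]), Xu [4] showed that norm convergence can fail. It can also fail for the proximal point algorithm [5] and for the accelerated method FISTA [6], as was shown recently in [7].

One remedy, developed by Halpern [8], Moudafi [9] and Yamada [10], is to add a vanishing term that pulls the iterates toward a distinguished solution. Following Xu [4], Tian and Li [11] considered

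$$x_{n+1}=\theta_n\gamma h(x_n)+(I-\mu\theta_nF)\operatorname{Proj}_C(x_n-\lambda_n\nabla f(x_n)),\tag{1.5}$$

where $h$ is a contraction and $F$ is Lipschitzian and strongly monotone. Under conditions that include $\theta_n\to0$ and $\sum\theta_n=\infty$, they obtained norm convergence to the solution of

$$x^*\in S,\qquad\langle(\mu F-\gamma h)x^*,x-x^*\rangle\ge0,\quad x\in S.\tag{1.6}$$

Vanishing terms of this kind are also used in accelerated methods [12] and stochastic methods [13]. A second remedy, due to Haugazeau, projects the starting point onto outer approximations of $S$. Bauschke and Combettes [14] made it into a general weak-to-strong principle, and theirs is the earlier result closest in purpose to ours.

Both remedies change the nature of the algorithm, and the first destroys linear convergence. For example, take $H=C=\mathbb R$, $f(x)=x^2/2$, $h\equiv1$, $F=I$ and $\lambda_n=\mu=\gamma=1$. Then (1.3) solves the problem in one step, whereas (1.5) gives $x_{n+1}=\theta_n$, which is not even summable.

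In this paper we show that neither remedy is needed. Fix weights and radii with

$$a_k>0\ \ (k\ge0),\qquad\sum_{k\ge0}a_k=1,\qquad r_1\ge r_2\ge\cdots>0,\qquad r_k\to0,\tag{1.7}$$

and put $B_k=\{y\in H:\|y\|\le r_k\}$. Write the unknown as

$$x=a_0y^0+\sum_{k\ge1}a_ky^k,\qquad y^0\in H,\quad y^k\in B_k.\tag{1.8}$$

We prove that, in the new variables, every feasible Fejér monotone sequence converges in norm, and so do (1.3) and FISTA (Theorem 3.2).

The same idea gives an explicit algorithm. Let $\{m_n\}$ be any nondecreasing sequence in $\{0,1,\dots,\infty\}$ that tends to infinity. Given the point $v_n$ proposed by a classical method at $x_n$, set

$$\begin{aligned}
y^k_{n+1}&=\operatorname{Proj}_{B_k}(y^k_n+v_n-x_n),\qquad 1\le k\le m_n,\\
x_{n+1}&=x_n+a_0(v_n-x_n)+\sum_{k=1}^{m_n}a_k(y^k_{n+1}-y^k_n),
\end{aligned}\tag{1.9}$$

where each $y^k$ is zero until it is first updated. This rule contains no anchor point and commutes with the rigid motions of $H$. It alters the proposed step by at most the fraction $1-a_0$ of its length, and this fraction may be arbitrarily small.

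We show that (1.9) converges in norm as soon as the proposals do not increase the distance to one fixed point of $H$ (Theorem 3.3). For gradient-projection proposals, the usual rates under error bounds are retained (Theorem 3.5). For accelerated proposals, the bound of FISTA is retained up to the factor $1/a_0$ (Theorem 3.6). For the proposals (1.5), the condition $\sum\theta_n=\infty$ is needed only to select the solution of (1.6) (Theorem 3.7). We also treat noisy monotone operators (Theorem 3.8). The price is memory, and Proposition 3.9 shows that finitely many copies of $H$ do not suffice within a natural class of liftings.

The proof starts from Moreau's observation [15] that a Fejér monotone sequence has finite length if its target set has an interior point. Our target sets can have infinite codimension, but the argument applies separately at each scale $r_k$. The first line of (1.9) is the discrete stop operator of hysteresis theory, and weighted sums of stops are the Prandtl–Ishlinskii operators, whose dissipation inequality is classical [16]. The jump estimate below is analogous to Lépingle's inequality for martingales [17]. To our knowledge, these operators have not previously been used to force norm convergence of iterative methods.

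## 2. Preliminaries

We write $f^*=\min_Cf$ and $V_\lambda=\operatorname{Proj}_C(I-\lambda\nabla f)$. The symbols $\to$ and $\rightharpoonup$ denote norm and weak convergence. A sequence $\{x_n\}$ is *Fejér monotone* with respect to a set $Z$ if $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $n$ and all $z\in Z$. The following facts are known.

**Lemma 2.1** (see [18]). *Let $\alpha_n\ge0$, $\gamma_n\in[0,1]$ and $\sum\gamma_n=\infty$. If $\alpha_{n+1}\le(1-\gamma_n)\alpha_n+\gamma_n\beta_n$ for all large $n$, then $\limsup\alpha_n\le\limsup\beta_n$.*

**Lemma 2.2.** *If $v=\operatorname{Proj}_C(x-\lambda g)$ and $p\in C$, then*

$$\|v-p\|^2-\|x-p\|^2\le-\|v-x\|^2-2\lambda\langle g,v-p\rangle.\tag{2.1}$$

This is a rearrangement of $\langle x-\lambda g-v,p-v\rangle\le0$.

**Lemma 2.3** (see [4, 11]). *For $0<\lambda\le2/L$, the mapping $V_\lambda$ is nonexpansive, its fixed point set is $S$, and*

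$$\|V_\lambda x-z\|^2\le\|x-z\|^2-c_\lambda\|x-V_\lambda x\|^2,\qquad z\in S,\quad c_\lambda=\frac{2-\lambda L}{2+\lambda L}.\tag{2.2}$$

*If (1.4) holds, $x_n\rightharpoonup x$ and $x_n-V_{\lambda_n}x_n\to0$, then $x\in S$.*

Next let $t_{-1}=0$, and define $t_n\ge1$ by $t_n^2-t_n=t_{n-1}^2$. Then $(n+2)/2\le t_n\le n+1$ for $n\ge0$. Given any sequence $\{x_n\}\subset H$ with $u_0=x_0\in C$, put

$$w_n=\Big(1-\frac1{t_n}\Big)u_n+\frac{x_n}{t_n},\qquad u_{n+1}=V_{1/L}w_n,\qquad v_n=x_n+t_n(u_{n+1}-w_n).\tag{2.3}$$

FISTA is the choice $x_{n+1}=v_n$. For every choice we have

$$u_{n+1}=\Big(1-\frac1{t_n}\Big)u_n+\frac{v_n}{t_n}.\tag{2.4}$$

**Lemma 2.4** (see [6]). *For $p\in C$,*

$$\tfrac2L\big(f(u_{n+1})-f(p)\big)\le\|w_n-p\|^2-\|u_{n+1}-p\|^2.\tag{2.5}$$

*Consequently, with $\varepsilon_n=\frac2Lt_{n-1}^2(f(u_n)-f^*)$,*

$$\|v_n-z\|^2-\|x_n-z\|^2\le\varepsilon_n-\varepsilon_{n+1},\qquad z\in S.\tag{2.6}$$

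Inequality (2.5) is [6, Lemma 2.3]. To obtain (2.6), take $p=(1-1/t_n)u_n+z/t_n$, use the convexity of $f$, and multiply by $t_n^2$.

**Lemma 2.5** (see [2, 3]). *There are a closed linear hyperplane $X\subset\ell^2$, a closed convex cone $K\subset\ell^2$ and a point $x_0\in X$ such that $(\operatorname{Proj}_X\operatorname{Proj}_K)^nx_0$ converges to $0$ weakly but not in norm.*

## 3. Main Results

Fix $\{a_k\}$, $\{r_k\}$ and $\{m_n\}$ as in the Introduction. Let $\mathbf H$ be the Hilbert space of sequences $\mathbf y=(y^0,y^1,\dots)$ in $H$ with

$$\|\mathbf y\|^2=\sum_{k\ge0}a_k\|y^k\|^2<\infty.$$

Define

$$A\mathbf y=\sum_{k\ge0}a_ky^k,\qquad D_k\mathbf y=y^k-y^0,\qquad \hat z=(z/a_0,0,0,\dots)\quad(z\in H).\tag{3.1}$$

The adjoint $A^*d=(d,d,\dots)$ is an isometry, so $AA^*=I$ and $\|A\|=1$. Also $A\hat z=z$ and $\|\hat z\|^2=\|z\|^2/a_0$.

For $0\le m\le\infty$, put

$$\begin{aligned}
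\mathbf B_m&=\{\mathbf y\in\mathbf H:\ y^k\in B_k\text{ for }1\le k\le m,\ \ y^k=0\text{ for }k>m\},\\
\Phi_m(z)&=\{\mathbf s\in\mathbf B_m:\ A\mathbf s=z\}.
\end{aligned}\tag{3.2}$$

The coordinate $y^0$ is unrestricted. These sets are closed and convex, they increase with $m$, and $\hat z\in\Phi_m(z)$. We write $\mathbf B=\mathbf B_\infty$.

All of our convergence results rest on the following properties.

**Proposition 3.1.** *Let $z\in H$, $\{\mathbf y_n\}\subset\mathbf H$ and $\{\delta_n\}\subset\mathbb R$ satisfy*

$$\|\mathbf y_{n+1}-\mathbf s\|^2\le\|\mathbf y_n-\mathbf s\|^2+\delta_n,\qquad\mathbf s\in\Phi_{m_n}(z),\quad n\ge0,\tag{3.3}$$

*and suppose that $M:=\|\mathbf y_0-\hat z\|^2+\sup_N\sum_{n<N}\delta_n$ is finite.*

(i) *For every $k\ge1$, the sequence $\{D_k\mathbf y_n\}$ converges in norm, and*

$$2\sum_{n\ge0}\sum_{k=1}^{m_n}a_kr_k\|D_k(\mathbf y_{n+1}-\mathbf y_n)\|\le M.\tag{3.4}$$

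(ii) *Any sequence $\{\mathbf u_n\}\subset\mathbf B$ for which every $\{D_k\mathbf u_n\}$ converges in norm is itself norm convergent. In particular, $\{\mathbf y_n\}$ converges in norm if it lies in $\mathbf B$.*

(iii) *Suppose that $\{\mathbf y_n\}\subset\mathbf B$ and $m_0\ge j\ge1$. If $n_1<n_1'\le n_2<n_2'\le\dots\le n_J<n_J'$ and $\|A\mathbf y_{n_i'}-A\mathbf y_{n_i}\|\ge3r_j$ for all $i$, then*

$$J\le\frac{M}{2a_jr_j^2}.\tag{3.5}$$

*Proof.* (i) Fix $n$ and put $\mathbf u=\mathbf y_{n+1}-\mathbf y_n$. For $1\le k\le m_n$ with $D_k\mathbf u\ne0$, let $s^k=-r_kD_k\mathbf u/\|D_k\mathbf u\|$. Let $s^k=0$ for all other $k\ge1$, and set

$$s^0=\frac1{a_0}\Big(z-\sum_{k\ge1}a_ks^k\Big).$$

Then $\mathbf s\in\Phi_{m_n}(z)$, and

$$\langle\mathbf u,\mathbf s-\hat z\rangle=\sum_{k\ge1}a_k\langle u^k-u^0,s^k\rangle=-\sum_{k=1}^{m_n}a_kr_k\|D_k\mathbf u\|.$$

We also have the identity

$$\|\mathbf y_{n+1}-\mathbf s\|^2-\|\mathbf y_n-\mathbf s\|^2=\|\mathbf y_{n+1}-\hat z\|^2-\|\mathbf y_n-\hat z\|^2-2\langle\mathbf u,\mathbf s-\hat z\rangle.$$

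Hence (3.3) gives

$$\|\mathbf y_{n+1}-\hat z\|^2+2\sum_{k=1}^{m_n}a_kr_k\|D_k\mathbf u\|\le\|\mathbf y_n-\hat z\|^2+\delta_n.$$

Summation over $n$ proves (3.4). Since $m_n\to\infty$, each sequence $\{D_k\mathbf y_n\}$ has finite length and therefore converges.

(ii) For each $k\ge1$ we have $u_n^0=u_n^k-D_k\mathbf u_n$ and $\|u_n^k\|\le r_k$. Thus

$$\limsup_{n,l\to\infty}\|u_n^0-u_l^0\|\le2r_k.$$

As $r_k\to0$, the sequence $\{u_n^0\}$ is Cauchy. Consequently every coordinate $u_n^k=u_n^0+D_k\mathbf u_n$ converges. The coordinates with $k\ge1$ are bounded by $r_1$, so dominated convergence gives convergence in $\mathbf H$.

(iii) Put

$$Q\mathbf y=\sum_{k=0}^{j-1}a_k(y^k-y^j)=\sum_{k=1}^{j-1}a_kD_k\mathbf y-\Big(\sum_{k=0}^{j-1}a_k\Big)D_j\mathbf y.$$

For $\mathbf y\in\mathbf B$, the vector $A\mathbf y-Q\mathbf y=\sum_{k<j}a_ky^j+\sum_{k\ge j}a_ky^k$ has norm at most $r_j$. Each of the $J$ jumps therefore moves $Q\mathbf y_n$ by at least $r_j$. If $\ell_k$ denotes the length of $\{D_k\mathbf y_n\}$, then (3.4) yields

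$$Jr_j\le\ell_j+\sum_{k=1}^{j-1}a_k\ell_k\le\frac1{a_jr_j}\sum_{k=1}^ja_kr_k\ell_k\le\frac M{2a_jr_j}.\qquad\square$$

For example, take $m_n=\infty$, $r_k=2^{-k}$ and $a_k=(1-a_0)/(k(k+1))$. Then the number of jumps of size $\epsilon$ is $O(\epsilon^{-2}\log^2(1/\epsilon))$ as $\epsilon\to0$, with a constant depending only on $M$ and $a_0$.

Now consider the *lifted problem*

$$\operatorname{minimize}_{\mathbf y\in\mathbf C}\ \mathbf f(\mathbf y):=f(A\mathbf y),\qquad\mathbf C=\mathbf B\cap A^{-1}(C).\tag{3.6}$$

Since $A\mathbf C=C$, its minimum is $f^*$ and its solution set is $\mathbf S=\mathbf B\cap A^{-1}(S)$. The gradient $\nabla\mathbf f=A^*\circ\nabla f\circ A$ is again $L$-Lipschitzian.

**Theorem 3.2.** *The lifted problem (3.6) has the following properties.*

(i) *Every sequence in $\mathbf C$ that is Fejér monotone with respect to $\mathbf S$ converges in norm.*

(ii) *Let $\mathbf y_0\in\mathbf C$, $0<\lambda_n\le2/L$ and $\sum\lambda_n=\infty$. Then the gradient-projection iterates*

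$$\mathbf y_{n+1}=\operatorname{Proj}_{\mathbf C}(\mathbf y_n-\lambda_n\nabla\mathbf f(\mathbf y_n))$$

*converge in norm to a point of $\mathbf S$.*

(iii) *The iterates $\mathbf u_n$ of FISTA, started at any point of $\mathbf C$, converge in norm to a point of $\mathbf S$.*

*In (ii) and (iii), the images of the iterates under $A$ converge in norm to a minimizer of (1.1).*

*Proof.* We use Proposition 3.1 with $m_n=\infty$ and any $z\in S$. Note that $\Phi_\infty(z)\subset\mathbf S$.

(i) Inequality (3.3) holds with $\delta_n=0$.

(ii) By Lemma 2.3, applied in $\mathbf H$, the iterates are Fejér monotone with respect to $\mathbf S$. So they converge to some $\bar{\mathbf y}\in\mathbf C$. For $\mathbf p\in\mathbf C$, Lemma 2.2 gives

$$2\sum_{n<N}\lambda_n\langle\nabla\mathbf f(\mathbf y_n),\mathbf y_{n+1}-\mathbf p\rangle\le\|\mathbf y_0-\mathbf p\|^2.$$

The inner products converge and $\sum\lambda_n=\infty$. Hence $\langle\nabla\mathbf f(\bar{\mathbf y}),\bar{\mathbf y}-\mathbf p\rangle\le0$ for all $\mathbf p\in\mathbf C$, that is, $\bar{\mathbf y}\in\mathbf S$.

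(iii) Write FISTA in the form (2.3), with $\mathbf x_{n+1}=\mathbf v_n$. By (2.6), the sequence $\{\mathbf x_n\}$ satisfies (3.3) with $\delta_n=\varepsilon_n-\varepsilon_{n+1}$. These numbers have nonpositive partial sums, so each $\{D_k\mathbf x_n\}$ converges. By (2.4) and Lemma 2.1, $\{D_k\mathbf u_n\}$ converges to the same limit. Since $\mathbf u_n\in\mathbf B$, Proposition 3.1(ii) shows that $\{\mathbf u_n\}$ converges. Finally, (2.6) shows that $\{\varepsilon_n\}$ is bounded, so $\mathbf f(\mathbf u_n)\to f^*$. $\square$

Part (i) uses no smoothness of $f$. It applies, for instance, to the proximal point algorithm for any proper lower semicontinuous convex objective that attains its minimum on $C$.

The projection onto $\mathbf C$ need not have a closed form, but the projection onto $\mathbf B_m$ acts coordinatewise. We therefore turn to the explicit algorithm (1.9). With $d_n=v_n-x_n$, it is the same as

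$$\mathbf y_0=\hat x_0,\qquad\mathbf y_{n+1}=\operatorname{Proj}_{\mathbf B_{m_n}}(\mathbf y_n+A^*d_n),\qquad x_n=A\mathbf y_n.\tag{3.7}$$

For $z\in H$ and a nonempty closed convex set $Z\subset H$, put

$$\delta_n(z)=\|v_n-z\|^2-\|x_n-z\|^2,\qquad e_n(Z)=\operatorname{dist}\big(\mathbf y_n,\mathbf B_{m_n}\cap A^{-1}(Z)\big).$$

**Theorem 3.3.** *Let $\{x_n\}$ be generated by (1.9) from arbitrary proposals $v_n\in H$. If*

$$\sup_N\sum_{n<N}\delta_n(z)<\infty\quad\text{for at least one }z\in H,\tag{3.8}$$

*then $\{\mathbf y_n\}$, $\{x_n\}$ and the series $\sum d_n$ converge in norm. Moreover, whether or not (3.8) holds, we have $\|x_{n+1}-v_n\|\le(1-a_0)\|d_n\|$ and, for all $z$ and $Z$,*

$$\|\mathbf y_{n+1}-\mathbf s\|^2\le\|\mathbf y_n-\mathbf s\|^2+\delta_n(z),\qquad\mathbf s\in\Phi_{m_n}(z),\tag{3.9}$$

$$\sum_{n<N}\delta_n(z)\ge-\frac{\|x_0-z\|^2}{a_0},\tag{3.10}$$

$$a_0e_n(Z)^2\le\operatorname{dist}(x_n,Z)^2\le e_n(Z)^2,\qquad e_{n+1}(Z)^2\le e_n(Z)^2+\sup_{z\in Z}\delta_n(z).\tag{3.11}$$

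*Proof.* Let $\mathbf s\in\Phi_{m_n}(z)$. The projection in (3.7) is nonexpansive and fixes $\mathbf s$, so

$$\|\mathbf y_{n+1}-\mathbf s\|^2\le\|\mathbf y_n-\mathbf s+A^*d_n\|^2=\|\mathbf y_n-\mathbf s\|^2+2\langle d_n,x_n-z\rangle+\|d_n\|^2.$$

This is (3.9). Taking $\mathbf s=\hat z$ and summing gives (3.10).

Under (3.8), Proposition 3.1 shows that $\{\mathbf y_n\}$ converges. Hence so do $x_n=A\mathbf y_n$ and $\sum_{l<n}d_l=y_n^0-y_0^0$.

For $z\in Z$, the point $\mathbf y_n+\hat z-\hat x_n$ belongs to $\Phi_{m_n}(z)$. This gives the first inequality in (3.11). The second follows from $\|A\|=1$, and the third from (3.9) and $m_{n+1}\ge m_n$.

Lastly,

$$x_{n+1}-v_n=\sum_{k\ge1}a_k(y_{n+1}^k-y_n^k-d_n).$$

Each $y^k_{n+1}$ is the projection of $y_n^k+d_n$ onto a set containing $y_n^k$. So each vector in parentheses has norm at most $\|d_n\|$. $\square$

Taking $v_n=T_nx_n$ in Theorem 3.3, we obtain a result that needs neither averagedness nor any control of the order in which the mappings are used.

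**Corollary 3.4.** *Let $T_n:H\to H$ be nonexpansive mappings with a common fixed point, and let $v_n=T_nx_n$ in (1.9). Then $\{x_n\}$ converges in norm, and its limit is fixed by every mapping that occurs infinitely often in $\{T_n\}$.*

*If $T_n=T$ for all $n$, then $x_0\mapsto\lim x_n$ is an $a_0^{-1/2}$-Lipschitzian retraction onto $\operatorname{Fix}T$. If also $m_n=\infty$ for all $n$, then (3.7) is the Picard iteration of a single nonexpansive mapping.*

*Proof.* At a common fixed point $z$ we have $\delta_n(z)\le0$. Thus $\{x_n\}$ converges and $T_nx_n-x_n\to0$, which proves the first assertion.

For the rest, write

$$\mathbf y+A^*(T-I)A\mathbf y=(I-A^*A)\mathbf y+A^*TA\mathbf y.$$

Since $A^*A$ is the orthogonal projection onto the range of the isometry $A^*$, this mapping is nonexpansive. Hence every step of (3.7) is nonexpansive. It remains to note that $\|\hat x_0-\hat x_0'\|=a_0^{-1/2}\|x_0-x_0'\|$, and that the iteration is constant if $x_0\in\operatorname{Fix}T$. $\square$

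Without the correction (1.9), norm convergence can fail even for products of three orthogonal projections [19].

We now return to (1.1) and show that the correction preserves the usual rates.

**Theorem 3.5.** *Let $v_n=V_{\lambda_n}x_n$ in (1.9), where $0<\lambda_n\le2/L$ and $\sum\lambda_n=\infty$.*

(i) *The sequence $\{x_n\}$ converges in norm to a point $\bar x\in S$.*

(ii) *Let $\lambda_n=\lambda<2/L$ and $R=a_0^{-1/2}\operatorname{dist}(x_0,S)$. Suppose that there are $\nu\ge1$ and $K\ge1$ such that*

$$\operatorname{dist}(x,S)^\nu\le K\|x-V_\lambda x\|\quad\text{whenever }\|x-\operatorname{Proj}_Sx_0\|\le R.\tag{3.12}$$

*If $\nu=1$, then*

$$\|x_n-\bar x\|\le2R\,(1-a_0c_\lambda K^{-2})^{n/2}.$$

*If $\nu>1$, then $\|x_n-\bar x\|=O(n^{-1/(2\nu-2)})$.*

*Proof.* (i) By Lemma 2.3, $\delta_n(z)\le0$ for $z\in S$. By Theorem 3.3, $x_n$ and $v_n$ converge to a common limit $\bar x\in C$. For $p\in C$, (2.1) and (3.10) give

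$$2\sum_{n<N}\lambda_n\langle\nabla f(x_n),v_n-p\rangle\le\frac{\|x_0-p\|^2}{a_0}.$$

Hence $\langle\nabla f(\bar x),\bar x-p\rangle\le0$, and $\bar x\in S$.

(ii) For $z=\operatorname{Proj}_Sx_0$, (3.9) gives $\|x_n-z\|\le\|\mathbf y_n-\hat z\|\le R$. So (3.12) applies at every iterate. Put $e_n=e_n(S)$. By (2.2), (3.11) and (3.12),

$$e_0\le R,\qquad e_{n+1}^2\le e_n^2-c_\lambda\|d_n\|^2\le e_n^2-c_\lambda K^{-2}(a_0e_n^2)^\nu.\tag{3.13}$$

Let $\mathbf s$ be the point of $\mathbf B_{m_n}\cap A^{-1}(S)$ nearest to $\mathbf y_n$. By (3.9), $\|\mathbf y_l-\mathbf s\|\le e_n$ for all $l\ge n$. Therefore $\|x_n-\bar x\|\le2e_n$.

For $\nu=1$, the result follows by iterating (3.13). For $\nu>1$, (3.13) and the convexity of $t\mapsto t^{1-\nu}$ give

$$e_{n+1}^{2-2\nu}\ge e_n^{2-2\nu}+(\nu-1)c_\lambda K^{-2}a_0^\nu$$

as long as $e_{n+1}>0$. Summation completes the proof. $\square$

The algorithm does not need to know $\nu$ or $K$. Acceleration is preserved as well.

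**Theorem 3.6.** *Let $u_0=x_0\in C$. Define $w_n,u_{n+1},v_n$ by (2.3) and $x_{n+1}$ by (1.9). Then $\{u_n\}$, $\{w_n\}$ and $\{x_n\}$ converge in norm to the same point of $S$. Moreover,*

$$f(u_n)-f^*\le\frac{2L\operatorname{dist}(x_0,S)^2}{a_0(n+1)^2}\quad(n\ge1),\qquad\lim_{n\to\infty}n^2(f(u_n)-f^*)=0.\tag{3.14}$$

*Proof.* (1) *Convergence and the upper bound.* For $z\in S$, (2.6) and (3.10) give

$$-\frac{\|x_0-z\|^2}{a_0}\le\sum_{n<N}\delta_n(z)\le-\varepsilon_N\le0.$$

This proves the first part of (3.14), and it also verifies (3.8). Thus $x_n$ and $v_n$ converge to some $\bar x$. By (2.4) and Lemma 2.1, $u_n\to\bar x$. Hence $w_n\to\bar x$ and $\bar x\in S$.

(2) *The numbers $\varepsilon_n$ tend to zero.* By (2.6) and (3.9), the sequence $\varepsilon_n+\|\mathbf y_n-\hat z\|^2$ is nonincreasing. Since $\{\mathbf y_n\}$ converges, $\{\varepsilon_n\}$ has a limit.

Take $p=\bar x$ in (2.5), substitute $w_n=u_{n+1}-d_n/t_n$, and multiply by $t_n$. This gives

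$$\frac{\varepsilon_{n+1}}{t_n}\le-2\langle d_n,u_{n+1}-\bar x\rangle+\frac{\|d_n\|^2}{t_n}.\tag{3.15}$$

By Theorem 3.3, the tails $q_n=\sum_{l\ge n}d_l$ exist and tend to zero. Summation by parts yields

$$\sum_{n<N}\langle d_n,u_{n+1}-\bar x\rangle=\langle q_0,u_0-\bar x\rangle-\langle q_N,u_N-\bar x\rangle+\sum_{n<N}\langle q_n,u_{n+1}-u_n\rangle.$$

By (2.4), $\|u_{n+1}-u_n\|=o(1/t_n)$. Since $d_n\to0$ and $\sum1/t_n=\infty$, summing (3.15) gives

$$\sum_{n<N}\frac{\varepsilon_{n+1}}{t_n}=o\Big(\sum_{n<N}\frac1{t_n}\Big).$$

The limit of $\{\varepsilon_n\}$ is therefore zero. $\square$

If a particular minimizer is wanted, the hybrid term of [11] can be put back. It then serves only to select the limit.

**Theorem 3.7.** *Let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, and let $h:H\to H$ be a contraction with coefficient $\rho$. Let $\mu,\gamma>0$ satisfy $\gamma\rho<\mu\eta$. Assume (1.4) and $0\le\theta_n\to0$, and use in (1.9) the proposals*

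$$v_n=\theta_n\gamma h(x_n)+(I-\mu\theta_nF)V_{\lambda_n}x_n.$$

*Then $\{x_n\}$ converges in norm to a minimizer of (1.1). If $\sum\theta_n=\infty$, the limit is the solution $x^*$ of (1.6).*

*Proof.* (1) *A one-step estimate.* The operator $G=\mu F-\gamma h$ is Lipschitzian and strongly monotone with constant $\beta=\mu\eta-\gamma\rho$. So (1.6) has a unique solution $x^*$. Put

$$b_n=\|x_n-x^*\|,\qquad\sigma_n=\|x_n-V_{\lambda_n}x_n\|,\qquad g_n=\mu FV_{\lambda_n}x_n-\gamma h(x_n),$$

and let $c=\inf c_{\lambda_n}>0$. Below, $K$ denotes constants independent of $n$.

We have $v_n=V_{\lambda_n}x_n-\theta_ng_n$, $\|g_n-Gx_n\|\le\mu\kappa\sigma_n$ and $\|g_n\|\le K(1+b_n)$. Hence

$$\langle g_n,V_{\lambda_n}x_n-x^*\rangle\ge\beta b_n^2+\langle Gx^*,x_n-x^*\rangle-K(1+b_n)\sigma_n.$$

By (2.2) and Young's inequality,

$$\delta_n(x^*)\le-\frac c2\sigma_n^2-2\theta_n\big(\beta b_n^2+\langle Gx^*,x_n-x^*\rangle\big)+K\theta_n^2(1+b_n^2).\tag{3.16}$$

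(2) *For each $\zeta>0$ and all large $n$,*

$$\delta_n(x^*)\le\theta_n(\zeta-\beta b_n^2).\tag{3.17}$$

Suppose not. Eventually $K\theta_n\le\frac12\min\{\beta,\zeta\}$, so (3.16) gives, along a subsequence,

$$\frac c2\sigma_n^2+\theta_n\Big(\frac\zeta2+\frac\beta2b_n^2+2\langle Gx^*,x_n-x^*\rangle\Big)<0.$$

Along this subsequence the expression in parentheses is negative. Thus $b_n$ is bounded and $\langle Gx^*,x_n-x^*\rangle<-\zeta/4$. It follows also that $\sigma_n\to0$. By Lemma 2.3, a weak cluster point of the subsequence belongs to $S$, which contradicts (1.6).

(3) *The case $\sum\theta_n<\infty$.* By (3.17) and Theorem 3.3, $\{x_n\}$ converges and $d_n\to0$. Then $\sigma_n\le\|d_n\|+\theta_n\|g_n\|\to0$, so the limit belongs to $S$.

(4) *The case $\sum\theta_n=\infty$.* Put $e_n=e_n(\{x^*\})$. By (3.11) and (3.17), for all large $n$,

$$e_{n+1}^2\le(1-a_0\beta\theta_n)e_n^2+\zeta\theta_n.$$

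Lemma 2.1 gives $\limsup e_n^2\le\zeta/(a_0\beta)$. As $\zeta$ is arbitrary and $b_n\le e_n$, we get $x_n\to x^*$. $\square$

Condition (3.8) allows terms of either sign, so it also accommodates noise. In the next theorem, $G$ may be the subdifferential of a continuous convex function or any continuous monotone mapping on $H$. We write $N_C$ for the normal cone of $C$.

**Theorem 3.8.** *Let $H$ be separable, and let $G:H\rightrightarrows H$ be maximal monotone with domain $H$. Assume that the variational inequality $0\in Gx+N_C(x)$ has a solution. Let $x_0$, $\{m_n\}$ and $\{\lambda_n\}$ be deterministic, with $\lambda_n>0$, $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$.*

*Use in (1.9) the proposals $v_n=\operatorname{Proj}_C(x_n-\lambda_ng_n)$. Here $g_n$ is $\mathcal F_{n+1}$-measurable for a filtration $\{\mathcal F_n\}$ and, for a constant $K$,*

$$\mathbb E[g_n\mid\mathcal F_n]\in Gx_n,\qquad\mathbb E[\|g_n\|^2\mid\mathcal F_n]\le K(1+\|x_n\|^2).$$

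*Then, almost surely, $\{x_n\}$ converges in norm to a solution.*

*Proof.* (1) *A one-step estimate.* Put $\xi_n=g_n-\mathbb E[g_n\mid\mathcal F_n]$. For $p\in C$ and $q\in Gp$, monotonicity gives

$$\langle g_n,v_n-p\rangle\ge\langle g_n-q,d_n\rangle+\langle q,v_n-p\rangle+\langle\xi_n,x_n-p\rangle.$$

By (2.1) and Young's inequality,

$$\delta_n(p)\le\lambda_n^2\|g_n-q\|^2-2\lambda_n\langle\xi_n,x_n-p\rangle-2\lambda_n\langle q,v_n-p\rangle.\tag{3.18}$$

(2) *The noise terms.* Let $z$ be a solution. For $p=z$ and $q\in Gz\cap(-N_C(z))$, the last term in (3.18) is nonpositive. Put $Y_n=1+\|\mathbf y_n-\hat z\|^2$. Since $\|x_n-z\|^2\le Y_n$, (3.9) gives

$$\mathbb E[Y_{n+1}\mid\mathcal F_n]\le(1+K'\lambda_n^2)Y_n$$

for a constant $K'$. Thus $Y_n/\prod_{l<n}(1+K'\lambda_l^2)$ is a nonnegative supermartingale. It follows that $\{x_n\}$ is bounded almost surely and in $L^2$. In particular, $\sup_n\mathbb E\|g_n\|^2<\infty$.

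Consequently the three series

$$\sum\lambda_n^2\|g_n\|^2,\qquad\sum\lambda_n\xi_n,\qquad\sum\lambda_n\langle\xi_n,x_n-z\rangle$$

converge almost surely. Indeed, the first has finite expectation, the second is an $L^2$-bounded martingale, and the third is a martingale whose conditional variances are almost surely summable. Fix an outcome for which all three converge. The first two terms on the right of (3.18) then form convergent series for every pair $(p,q)$.

(3) *Convergence to a solution.* By step (2), condition (3.8) holds at $z$. So $x_n$ and $v_n$ converge to some $\bar x\in C$. By (3.10) and (3.18), the partial sums of $\sum\lambda_n\langle q,v_n-p\rangle$ are bounded above. Hence $\langle q,p-\bar x\rangle\ge0$ for all $p\in C$ and $q\in Gp$.

Since $\bar x\in C$, the same inequality holds for all $q\in Gp+N_C(p)$. The operator $G+N_C$ is maximal monotone by Rockafellar's sum theorem [20], because $G$ has domain $H$. Therefore $0\in G\bar x+N_C(\bar x)$. $\square$

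The uncorrected method $x_{n+1}=v_n$ fails here even without noise. If $C=\mathbb R^2$ and $G$ is the rotation through a right angle, then $\|x_{n+1}\|^2=(1+\lambda_n^2)\|x_n\|^2$, although $0$ is the only solution.

Finally, we show that Theorem 3.2(ii) has no analogue with finitely many copies of $H$, even if the product of balls is replaced by a more general invariant set.

**Proposition 3.9.** *Let $H=\ell^2$ and $m<\infty$. Define the norm of $H^{m+1}$ and the mapping $A$ as above, using positive weights $a_0,\dots,a_m$ with sum one. Let $\mathbf M\subset H^{m+1}$ be closed and convex, not contained in a proper closed subspace, and invariant under $(y^k)_k\mapsto(Uy^k)_k$ for every orthogonal operator $U$.*

*Then there is a convex function $f$ on $H$, with a minimizer and a $1$-Lipschitzian gradient, such that the GPA with step $1$ for $f\circ A$ on $\mathbf M$ fails to converge in norm from some starting point.*

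*Proof.* (1) *The set $\mathbf M$ contains a ball about $0$.* For $\xi\in\mathbb R^{m+1}$ and $x\in H$, write $\xi\otimes x=(\xi_kx)_k$. Given $\mathbf y\in\mathbf M$ and a unit vector $e$, put $\xi=(\langle y^k,e\rangle)_k$. Then $\xi\otimes e$ is the midpoint of $\mathbf y$ and its image under the reflection $2\langle\cdot,e\rangle e-I$, so it belongs to $\mathbf M$. By invariance and convexity, $\xi\otimes x\in\mathbf M$ whenever $\|x\|\le1$.

These vectors $\xi$ span $\mathbb R^{m+1}$, since otherwise all points of $\mathbf M$ would satisfy a nontrivial relation $\sum\alpha_ky^k=0$. Choose a basis $\xi^0,\dots,\xi^m$ among them. The mapping

$$(x_i)_i\mapsto\frac1{m+1}\sum_i\xi^i\otimes x_i$$

is an isomorphism of $H^{m+1}$ that sends the product of the unit balls into $\mathbf M$. Hence $\mathbf M$ contains a ball about $0$ of some radius $r>0$.

(2) *A divergent orbit.* Identify $H$ with the hyperplane $X$ of Lemma 2.5, and let $f=\frac12\operatorname{dist}(\cdot,K)^2$ on $X$. This function is convex, is minimized at $0$, and has a $1$-Lipschitzian gradient. The mapping $I-\nabla f=\operatorname{Proj}_X\operatorname{Proj}_K$ is positively homogeneous and nonexpansive. After scaling, it therefore has an orbit $\{x_n\}$ with $\|x_n\|<r$ that does not converge in norm.

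Put $\mathbf y_n=A^*x_n\in\mathbf M$. Then

$$\mathbf y_n-A^*\nabla f(A\mathbf y_n)=\mathbf y_{n+1}\in\mathbf M,$$

so $\{\mathbf y_n\}$ is an orbit of the GPA. Since $A^*$ is an isometry, this orbit does not converge in norm. $\square$

## References

[1] E. S. Levitin and B. T. Polyak, "Constrained minimization methods," *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki*, vol. 6, pp. 787–823, 1966.

[2] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[3] H. H. Bauschke, E. Matoušková, and S. Reich, "Projection and proximal point methods: convergence results and counterexamples," *Nonlinear Analysis*, vol. 56, pp. 715–738, 2004.

[4] H.-K. Xu, "Averaged mappings and the gradient-projection algorithm," *Journal of Optimization Theory and Applications*, vol. 150, pp. 360–378, 2011.

[5] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM Journal on Control and Optimization*, vol. 29, pp. 403–419, 1991.

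[6] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences*, vol. 2, pp. 183–202, 2009.

[7] "FISTA converges only weakly," preprint, arXiv:2612.10287, 2026.

[8] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[9] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[10] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, Amsterdam, 2001.

[11] M. Tian and M.-M. Li, "A hybrid gradient-projection algorithm for averaged mappings in Hilbert spaces," *Journal of Applied Mathematics*, vol. 2012, 14 pages, 2012.

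[12] H. Attouch and S. C. László, "Convex optimization via inertial algorithms with vanishing Tikhonov regularization: fast convergence to the minimum norm solution," *Mathematical Methods of Operations Research*, vol. 99, 2024.

[13] J. Koshal, A. Nedić, and U. V. Shanbhag, "Regularized iterative stochastic approximation methods for stochastic variational inequality problems," *IEEE Transactions on Automatic Control*, vol. 58, pp. 594–609, 2013.

[14] H. H. Bauschke and P. L. Combettes, "A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces," *Mathematics of Operations Research*, vol. 26, pp. 248–264, 2001.

[15] J.-J. Moreau, "Un cas de convergence des itérées d'une contraction d'un espace hilbertien," *Comptes Rendus de l'Académie des Sciences, Série A*, vol. 286, pp. 143–144, 1978.

[16] P. Krejčí, *Hysteresis, Convexity and Dissipation in Hyperbolic Equations*, Gakkōtosho, Tokyo, 1996.

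[17] D. Lépingle, "La variation d'ordre $p$ des semi-martingales," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, vol. 36, pp. 295–316, 1976.

[18] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[19] E. Kopecká and A. Paszkiewicz, "Strange products of projections," *Israel Journal of Mathematics*, vol. 219, pp. 271–286, 2017.

[20] R. T. Rockafellar, "On the maximality of sums of nonlinear monotone operators," *Transactions of the American Mathematical Society*, vol. 149, pp. 75–88, 1970.
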